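# Exact exponents and sharp asymptotics for the existence of unregularized M-estimators in single index models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-index model with Gaussian covariates and $n/p\to\delta$, an unregularized M-estimator exists with probability tending to one if $\delta>\delta_\infty$, and to zero if $\delta<\delta_\infty$ (Candès and Sur, 2020; Koriyama and Bellec, 2025). We determine this probability. For every such model, the probability of the atypical outcome is at most $30(p+nI(p/n))e^{-nI(p/n)}$ for all $n>p$. The function $I$ is explicit, and it is the exact exponent on both sides of the threshold. We also obtain asymptotics with relative error $o(1)$. They hold near the threshold in every model, and for every $\delta>1$ in Poisson and probit regression. Logistic regression with a strong signal has a second phase transition, beyond which an additional factor of order $e^{-c\sqrt n}$ appears, and we compute $c$. The asymptotics rest on a finite-sample formula that extends Cover's and involves only double integrals.

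## 1 Introduction

We observe i.i.d. pairs $(x_i,y_i)_{i\le n}$ with $x_i\sim N(0,I_p)$. The conditional law of $y_i$ given $x_i$ depends only on $U_i=x_i^\top w$, for some unit vector $w$. Given convex losses $\ell_y$, the M-estimator is said to exist when the infimum
$$\inf_{\beta\in\mathbb R^p}\ \sum_{i=1}^n\ell_{y_i}(x_i^\top\beta)\tag{1}$$
is attained. Write $P_p$ for the probability of this event, leaving $n$ implicit.

Koriyama and Bellec (2025, Theorem 2.6) found an explicit threshold $\delta_\infty$ such that, when $n/p\to\delta$,

- $P_p\to1$ if $\delta>\delta_\infty$;
- $P_p\to0$ if $\delta<\delta_\infty$.

Their theorem extends that of Candès and Sur (2020) for logistic regression. Tang and Ye (2020) treat other binary models. Put $\kappa_\infty=1/\delta_\infty$. The probability that the threshold gives the wrong prediction is
$$\varepsilon_{n,p}=\begin{cases}1-P_p&\text{if }p/n\le\kappa_\infty,\\ P_p&\text{if }p/n>\kappa_\infty.\end{cases}$$

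For uniform binary labels independent of the covariates, $P_p$ is a binomial tail (Wendel, 1962; Cover, 1965). Large deviations for the associated random cones are studied by Godland, Kabluchko and Thäle (2020).

With a nonzero signal, several bounds are available. For logistic regression with large signal strength $\gamma$, Chardon, Lerasle and Mourtada (2024) show that $-\log(1-P_p)$ has order $n/\gamma$ when $n\gg\gamma p$. When $n\ll\gamma p$, they show that
$$P_p\le C\exp\big(-c\max\{\gamma p^{3/2}/n,\ p^3/n^2\}\big).\tag{2}$$
Park and Lee (2026, Theorem S1) give a bound $Ce^{-cn}$ inside the logistic existence region. Kuchelmeister and van de Geer (2023) treat probit labels. For Poisson regression, Lerasle and Roche (2026) prove $1-P_p\le6e^{-z}$ when $n\ge C\max(p,z)$. None of these results identifies the constant in the exponent.

For two labels, Kuchelmeister (2024) obtains a formula for $P_p$ by computing the intrinsic volumes of the Candès–Sur cone, and derives upper bounds. These intrinsic volumes involve solid angles whose dimension grows with $n$. We know of no earlier determination of the exponent of $\varepsilon_{n,p}$ for logistic, probit or Poisson regression with a nonzero signal.

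This paper makes three contributions.

- We find the exact exponent of $\varepsilon_{n,p}$ for every model considered by Koriyama and Bellec (2025), and a finite-sample bound that attains it.
- We compute $\varepsilon_{n,p}$ up to a factor $1+o(1)$, and locate a second transition in logistic regression where the form of the answer changes.
- We express $P_p$, for all $n>p$, as a finite sum of double integrals.

We do not revisit the second result of Koriyama and Bellec, which concerns the nonlinear system describing the estimator.

## 2 Main Result

Let $(U,Y)$ have the law of $(U_i,y_i)$, and let $G\sim N(0,1)$ be independent of it. In asymptotic statements this law and the losses are fixed. We write $\phi,\Phi$ for the standard normal density and distribution function. The following examples, with $\gamma>0$, will be used throughout.

**Example 2.1 (Logistic regression with $q$ trials).** Given $U$, $Y$ is binomial with $q$ trials and success probability $(1+e^{-\gamma U})^{-1}$, and $\ell_y(t)=q\log(1+e^t)-yt$. Binary logistic regression is the case $q=1$.

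**Example 2.2 (Probit regression).** Here $Y\in\{-1,1\}$, $\mathbb P(Y=1\mid U)=\Phi(\gamma U)$, and $\ell_y(t)=-\log\Phi(yt)$.

**Example 2.3 (Poisson regression).** Given $U$, $Y$ is Poisson with mean $e^{\gamma U}$, and $\ell_y(t)=e^t-yt$.

Following Koriyama and Bellec, let $\Omega_\vee,\Omega_\nearrow,\Omega_\searrow$ be the events that $\ell_Y$ is coercive, strictly increasing, or strictly decreasing. The model enters our results only through
$$g(u)=\tfrac12\big[\mathbb P(\Omega_\searrow\mid U=u)+\mathbb P(\Omega_\nearrow\mid U=-u)\big].$$
In the three examples, $g(u)$ equals $(1+e^{-\gamma u})^{-q}$, $\Phi(\gamma u)$ and $\frac12\exp(-e^{-\gamma u})$ respectively.

**Assumption 2.4.** Almost surely, $\ell_Y:\mathbb R\to\mathbb R$ is convex and bounded below, and one of $\Omega_\vee,\Omega_\nearrow,\Omega_\searrow$ occurs. Moreover $\mathbb E g(U)>0$, and $\mathbb E[(1-g(U))1\{\pm U>0\}]>0$ for both signs.

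This assumption is in force throughout. It is implied by Assumptions 2.4 and 2.5 of Koriyama and Bellec, and it requires no differentiability or moment condition on the loss.

Let $K$ be $\{0\}$ on $\Omega_\vee$, $(-\infty,0]$ on $\Omega_\nearrow$, and $[0,\infty)$ on $\Omega_\searrow$. Their threshold is
$$\kappa_\infty=\min_t\psi(t),\qquad\psi(t)=\mathbb E\operatorname{dist}(G+tU,K)^2 .$$
We denote the minimizer by $t_*$.

For $z\in\mathbb C$, put $M(z)=\int_0^\infty e^{zx}\phi(x)\,dx=e^{z^2/2}\Phi(z)$, and define
$$\begin{aligned}
A(t,s)&=2\,\mathbb E\big[(1-g(U))\,e^{-t^2U^2/2}M(sU)\big],& a(t)&=2\,\mathbb E[g(U)\Phi(tU)],\\
B(t,s)&=2\,\mathbb E\big[(1-g(U))\,U^2e^{-t^2U^2/2}M(sU)\big],\quad& b(t)&=\min_{s\in\mathbb R}A(t,s).
\end{aligned}$$
For real $s$, the functions $A$ and $B$ may take the value $+\infty$. The minimum defining $b(t)$ is attained at a unique point $s(t)$ (Lemma A.1). For $\kappa\in(0,1)$, the rate function is
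$$I(\kappa)=\min_{t\in\mathbb R}J(\kappa,t),\qquad J(\kappa,t)=\kappa\log\frac{\kappa}{b(t)}+(1-\kappa)\log\frac{1-\kappa}{a(t)}.\tag{3}$$

**Theorem 2.5 (Exact exponent).** The function $I$ is continuous and nonnegative, and its only zero is $\kappa_\infty$. For all $1\le p<n$,
$$\varepsilon_{n,p}\le30\,\big(p+nI(p/n)\big)\,e^{-nI(p/n)}.\tag{4}$$
If $p/n\to\kappa\in(0,1)$, then
$$\frac1n\log\varepsilon_{n,p}\to-I(\kappa).\tag{5}$$

The phase transition of Koriyama and Bellec follows at once. The constant in (4) is absolute, so (4) also applies to models that vary with $n$. In that setting it need not improve on (2).

To state the next result, let $\mathcal O$ be the interior of $\{(t,s)\in\mathbb R^2:A(t,s)<\infty\}$, and let $\mathcal T=\{t:(t,s(t))\in\mathcal O\}$. Subscripts on $A,B,J$ denote partial derivatives. Call $\kappa$ *regular* if $J(\kappa,\cdot)$ has a unique minimizer $t(\kappa)$, this minimizer lies in $\mathcal T$, and $J_{tt}>0$ there. Let $\mathcal R$ be the set of regular values. For $\kappa\in\mathcal R$, put
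$$h(\kappa)=\frac{B}{\sqrt{(1-\kappa)\,b\,A_{ss}\,J_{tt}}},\qquad c(\kappa)=h(\kappa)\,\frac{\sqrt{2I(\kappa)}}{\sinh|I'(\kappa)|},\qquad c(\kappa_\infty)=1,$$
where the functions in $h$ are evaluated at $t=t(\kappa)$ and $s=s(t)$.

**Theorem 2.6 (Sharp asymptotics).** The set $\mathcal R$ is open and contains $\kappa_\infty$, and $c$ is positive and continuous on it. As $n\to\infty$, uniformly for $p/n$ in compact subsets of $\mathcal R$,
$$\varepsilon_{n,p}=(1+o(1))\;c(p/n)\;\Phi\Big(-\sqrt{2nI(p/n)}\Big).\tag{6}$$

Formula (6) covers large deviations, moderate deviations and the critical case $\delta=\delta_\infty$ together. Its form is familiar from tail approximations for sums (Lugannani and Rice, 1980).

We next describe $\mathcal R$ in the examples. The function
$$\Gamma(r)=\int_{\mathbb R}\frac{x\,(x\Phi(x)+\phi(x))}{1+e^{rx}}\,dx,\qquad r>0,$$
decreases strictly from $+\infty$ to a negative limit. Let $\gamma_c$ be its zero.

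**Theorem 2.7 (Range of validity and second transition).**

1. If $g$ is nondecreasing, as in all three examples, then $(0,\kappa_\infty]\subset\mathcal R$.
2. For probit and Poisson regression, $\mathcal R=(0,1)$. The same holds for binary logistic regression with $\gamma\le\gamma_c$.
3. For binary logistic regression with $\gamma>\gamma_c$, the minimizer $t(\kappa)$ is unique for every $\kappa$, and $\mathcal R=(0,\kappa_c)$. Here $\kappa_c\in(\kappa_\infty,1)$ solves $1+t(\kappa_c)^2=\gamma^2/\gamma_c^2$. If $p/n\to\kappa\in(\kappa_c,1)$, then
$$\log P_p=-nI(p/n)-(\Theta(\kappa)+o(1))\sqrt n,\tag{7}$$
where, with $\tau=\sqrt{1+t(\kappa)^2}$,
$$\Theta(\kappa)=\gamma\left(\frac{2\phi(0)\,\kappa\,|\Gamma(\gamma/\tau)|}{\tau^3\,b(t(\kappa))}\right)^{1/2}>0 .$$

Thus no formula of the form (6) holds beyond $\kappa_c$. In the proof, the extra term in (7) comes from a single observation with $|U_i|$ of order $\sqrt n$ that carries the unlikely label.

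Our last result gives $P_p$ with no approximation.

**Theorem 2.8 (Exact formula).** For all $1\le p<n$,
$$P_p=(-1)^{n-p}\,\mathbb P(\Omega_\vee)^n+\frac n\pi\sum_{\substack{p\le j<n\\ j-p\text{ even}}}\binom{n-1}{j}\int_{\mathbb R}a(t)^{n-1-j}\left(\int_{\mathbb R}A(t,\mathrm i\xi)^jB(t,\mathrm i\xi)\,d\xi\right)dt .$$

## 3 One Dimensional Optimization Problem

This section introduces the random variable behind all four theorems and states the lemmas we need about it. The proofs are in the appendices.

Let $(U_i,K_i,G_i)_{i\le n}$ be independent copies of $(U,K,G)$, and put $W_i(t)=G_i+tU_i$. Let $\hat t$ be a solution of
$$\min_{t\in\mathbb R}\ \sum_{i=1}^n\operatorname{dist}(W_i(t),K_i)^2.\tag{8}$$
Call $i$ *active at $t$* if $K_i=\{0\}$ or $W_i(t)\notin K_i$. Let $N(t)$ be the number of active indices, and set
$$N=N(\hat t),\qquad q_k=\mathbb P(N=k).$$
Candès and Sur (2020) and Koriyama and Bellec (2025) apply a law of large numbers to the value of (8). We use the whole distribution of $N$.

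**Lemma 3.1 (Reduction).** We have $P_n=\mathbb P(\Omega_\vee)^n$, and $P_p+P_{p+1}=2\,\mathbb P(N>p)$ for $1\le p<n$.

The lemma follows from the conic Crofton formula. For two labels, this route and the decomposition into faces are those of Kuchelmeister (2024).

Averaging over the data turns the solid angles of the faces into a convolution power. Define
$$\mu_{t,s}(x)=2e^{sx}\,\mathbb E\big[(1-g(U))\,e^{-t^2U^2/2}\,|U|^{-1}\phi(x/U)\,1\{x/U>0\}\big],$$
and define $\nu_{t,s}$ in the same way with $|U|$ in place of $|U|^{-1}$. For $k\ge2$, let
$$\rho_k(t)=k\,\big(\nu_{t,s}*\mu_{t,s}^{*(k-1)}\big)(0).\tag{9}$$
The factors $e^{sx}$ cancel in this convolution, so $\rho_k(t)$ does not depend on $s$.

**Lemma 3.2 (Law of $N$).** For $2\le k\le n$,
$$q_k=\binom nk\int_{\mathbb R}a(t)^{n-k}\rho_k(t)\,dt.\tag{10}$$
For every $(t,s)\in\mathcal O$,
$$\rho_k(t)=\frac k{2\pi}\int_{\mathbb R}B(t,s+\mathrm i\xi)\,A(t,s+\mathrm i\xi)^{k-1}\,d\xi.\tag{11}$$

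**Lemma 3.3 (Saddle point).** As $k\to\infty$, $\rho_k^{1/k}\to b$ uniformly on compact subsets of $\mathbb R$. Uniformly on compact subsets of $\mathcal T$,
$$\rho_k(t)=(1+o(1))\sqrt{\frac k{2\pi}}\;\frac{B(t,s(t))}{\sqrt{b(t)A_{ss}(t,s(t))}}\;b(t)^k.\tag{12}$$

These two lemmas explain (3), since $\binom nk a(t)^{n-k}b(t)^k=e^{-nJ(k/n,t)+o(n)}$. Exponential tilting was used in a similar way for roots of estimating equations by Daniels (1983), and for angles of polytopes by Donoho and Tanner (2009).

The finite-sample bound needs a different argument. The count $N(t_*)$ is binomial with mean $n\kappa_\infty$. If $N(t_*)$ and $N(\hat t)$ lie on opposite sides of $p$, then the count crosses that level when some observation changes status. At that moment the observation has zero residual, so it does not contribute to the derivative of (8). We can therefore condition on it and apply a Chernoff bound to the others, without discretizing $t$.

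**Lemma 3.4 (Crossing bound).** For $1\le p<n$, the probability that exactly one of $N$ and $N(t_*)$ exceeds $p$ is at most
$$8\,\big(1+p\log2+nI(p/n)\big)\,e^{-nI(p/n)}.$$

## 4 Explicit Cases

**No signal.** Suppose $g$ is constant. Then $a$ is constant, $s(t)=0$ by Lemma A.1, and $b(t)=(1-a)(1+t^2)^{-1/2}$. Hence $\mathcal R=(0,1)$ and $I(\kappa)=\mathrm{KL}(\kappa\,\|\,1-a)$, the relative entropy between Bernoulli laws. For uniform binary labels, Theorem 2.6 gives, with $\kappa=p/n$ bounded away from $0$, $\frac12$ and $1$,
$$\varepsilon_{n,p}\sim\frac{2\kappa(1-\kappa)}{|1-2\kappa|}\binom np2^{-n}.$$
This agrees with Cover's formula $P_p=2^{1-n}\sum_{j\ge p}\binom{n-1}j$.

**Strong signal in binary logistic regression.** Write $t=\cot\theta$ with $\theta\in(0,\pi)$, and $\tau=\sqrt{1+t^2}=1/\sin\theta$. As $\gamma\to\infty$, $a(t)\to1-\theta/\pi$ uniformly in $t$. Here $A(t,s)$ is finite exactly when $|s|\le\tau$. Since $M$ is increasing and $g(u)+g(-u)=1$,
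$$\frac1{\pi\tau}=\mathbb E\big[e^{-t^2U^2/2}M(-\tau|U|)\big]\le b(t)\le A(t,\tau)=2\phi(0)\int_{\mathbb R}\frac{\Phi(\tau u)}{1+e^{\gamma u}}\,du\le\frac1{\pi\tau}+\frac1\gamma .$$
It follows that
$$\lim_{\gamma\to\infty}I(\kappa)=\min_{0<\theta<\pi}\Big\{\kappa\log\frac{\pi\kappa}{\sin\theta}+(1-\kappa)\log\frac{\pi(1-\kappa)}{\pi-\theta}\Big\}\le\kappa\log\frac{\pi\kappa}{\sin\pi\kappa}.$$
So the exponent stays bounded as the signal grows. The right-hand side equals $\pi^2\kappa^3/6+O(\kappa^5)$, which shows that the term $p^3/n^2$ in (2) has the optimal order.

## Appendix A. Set up for the rate function

Fix $t$ and let $W=G+tU$. Up to a null event, an observation is active in two cases: $W>0$ and $\Omega_\searrow$ fails, or $W<0$ and $\Omega_\nearrow$ fails. Condition on $(U,G)$, and change its sign in the second case. For $f\ge0$ satisfying $f(-u,-x)=f(u,x)$, this gives
$$\mathbb E[f(U,W)1\{\text{active}\}]=2\,\mathbb E[(1-g(U))f(U,W)1\{W>0\}].$$
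Consequently:

- An observation is inactive with probability $a(t)$, and $A(t,t)=1-a(t)$.
- The density of $UW$ on the active event is $\mu_{t,t}$. With the weight $U^2$, it is $\nu_{t,t}$.
- $\psi(t)=2\,\mathbb E[(1-g(U))(G+tU)_+^2]$.

A change of variable also gives, whenever the integrals converge absolutely,
$$\int e^{\mathrm i\xi x}\mu_{t,s}(x)\,dx=A(t,s+\mathrm i\xi),\qquad\int e^{\mathrm i\xi x}\nu_{t,s}(x)\,dx=B(t,s+\mathrm i\xi).\tag{13}$$

**Lemma A.1.**

1. We have $0<a<1$, and $A(t,\cdot)$ has a unique minimizer $s(t)$. The function $b$ is positive, even and continuous, and $b(t)\le(1+t^2)^{-1/2}$. The map $x\mapsto\log b(\sqrt x)$ is convex.
2. The set $\mathcal O$ contains $\{s^2<1+t^2\}$, and $b(t)=\inf\{A(t,s):(t,s)\in\mathcal O\}$. On $\mathcal O$, the functions $A$ and $B$ are smooth, with $A_t=-tB$ and $A_s=sB-a'(t)$.
3. The set $\mathcal T$ is open. On it, $s(\cdot)$ is smooth, and $b'=-tB$, $a'=sB$ at $s=s(t)$.
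4. The minimizer $t_*$ is unique, and $s(t)-t$ has the sign of $t_*-t$. We have $a+b\le1$, with equality exactly at $t_*$, and $b(t_*)=\kappa_\infty$.

*Proof.* (1) The bounds on $a$ follow from $0<2\,\mathbb Eg(U)\le1$. The function $A(t,\cdot)$ is the Laplace transform of $\mu_{t,0}$, which charges both half-lines by Assumption 2.4. It is therefore lower semicontinuous, strictly convex on its domain, and tends to infinity at $\pm\infty$. So its minimum is positive and is attained once. Also $b(t)\le A(t,0)\le(1+t^2)^{-1/2}$.

Now replace $t^2$ by a parameter $x>-1$. By Hölder's inequality, $\log A$ is jointly convex in $(x,s)$. Its minimum over $s$ is thus finite and convex on $(-1,\infty)$, and hence continuous.

(2) For $\pm s>0$, $A(t,s)$ is finite if and only if
$$\int_0^\infty(1-g(\pm u))\,e^{(s^2-t^2-1)u^2/2}\,du<\infty.$$
Hence $\mathcal O=\{-\sqrt{t^2+R_-}<s<\sqrt{t^2+R_+}\}$ for some $R_\pm\in[1,\infty]$, and we may differentiate under the expectation there. The section of $\mathcal O$ at $t$ is the interior of the domain of $A(t,\cdot)$, so convexity gives the formula for $b$. The identity $A_t=-tB$ is immediate. Since $M'(x)=xM(x)+\phi(0)$ and $\mathbb E[U\phi(tU)]=0$,
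$$A_s=sB+2\,\mathbb E[(1-g(U))U\phi(tU)]=sB-a'(t).$$

(3) Apply the implicit function theorem to $A_s=0$, using $A_{ss}>0$, and then use (2).

(4) The last expression for $\psi$ above shows that $\psi$ is strictly convex and coercive. Also $\psi'(t)=2\int x\mu_{t,t}(x)\,dx=2A_s(t,t)$. This gives the sign of $s(t)-t$. It also gives $b(t)\le A(t,t)=1-a(t)$, with equality exactly at $t_*$. Finally, Gaussian integration by parts in $G$ yields
$$\psi(t)=\mathbb E[GW1\{\text{active}\}]+t\,\mathbb E[UW1\{\text{active}\}]=1-a(t)+t\psi'(t)/2.$$
At $t_*$ this reads $\kappa_\infty=1-a(t_*)=b(t_*)$. ∎

## Appendix B. Derivation of the exact formula: Theorem 2.8

For a polyhedral cone $\mathcal D\subset\mathbb R^n$, the intrinsic volume $v_j(\mathcal D)$ is the probability that the projection of a standard normal vector onto $\mathcal D$ lies in the relative interior of a $j$-dimensional face.

We use the following form of the Crofton formula, which incorporates the polarity and Gauss–Bonnet relations (Amelunxen et al., 2014, Section 5). Let $\mathcal C$ be a polyhedral cone that is not a subspace, and let $\mathcal D$ be its polar. If $L$ is a uniformly random subspace of dimension $d\in\{0,\dots,n-1\}$, then
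$$\mathbb P(L\cap\mathcal C=\{0\})=2\big(v_{d+1}(\mathcal D)+v_{d+3}(\mathcal D)+\cdots\big).\tag{14}$$

### B.1 Proof of Lemma 3.1

Let $X$ be the design matrix, which is almost surely injective for $p\le n$. Put $\mathbf K=K_1\times\dots\times K_n$. We first recall the criterion in Lemma A.2 of Koriyama and Bellec: the estimator fails to exist exactly when $X\beta\in\mathbf K$ for some $\beta\ne0$.

The criterion holds under Assumption 2.4. Adding such a $\beta$ to any point strictly lowers the objective in (1). If there is no such $\beta$, then along each ray one term tends to $+\infty$ while the others are bounded below. The convex objective is then coercive.

After a rotation, $X=[u,Z]$, where $u=(U_i)_{i\le n}$ and $Z$ is a Gaussian matrix independent of $(u,\mathbf K)$. Condition on $(u,\mathbf K)$, with all $U_i\neq0$. Put
$$\mathcal C=\mathbf K+\mathbb Ru,\qquad\mathcal D=\mathcal C^\circ=\mathbf K^\circ\cap u^\perp.$$
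Problem (8) computes the squared distance from $(G_i)$ to the polyhedral cone $\mathcal C$, so $\hat t$ exists. By Moreau's decomposition, the projection of $(G_i)$ onto $\mathcal D$ has coordinates $r_i(\hat t)$, where
$$r_i(t)=W_i(t)-\operatorname{proj}_{K_i}W_i(t).$$
In particular, $N$ does not depend on the choice of $\hat t$. The smallest face of $\mathcal D$ containing this projection spans $\{z\perp u:z_i=0\text{ for inactive }i\}$, which has dimension $(N-1)_+$. Therefore, for $p\ge1$,
$$\sum_{j\ge p}v_j(\mathcal D)=\mathbb P(N>p\mid u,\mathbf K).$$

We now verify the lemma conditionally, in three cases.

- *All losses are coercive.* The estimator exists for every $p\le n$, and $N=n$.
- *One of $\pm u$ lies in $\mathbf K$.* The estimator never exists. No loss is coercive and $\mathcal C=\mathbb R^n$, so $N=0$.
- *Neither of these holds.* Choose one coercive and one non-coercive index. If no loss is coercive, choose instead $i,j$ with $U_i\in K_i$ and $U_j\notin K_j$. Then $\mathcal D$ contains a vector $z$ supported on this pair with $-z\notin\mathcal D$, so $\mathcal C$ is not a subspace. The estimator exists exactly when $\operatorname{range}(Z)\cap\mathcal C=\{0\}$. By (14), this has probability $2(v_p+v_{p+2}+\cdots)$. The values at $p$ and $p+1$ add up to $2\sum_{j\ge p}v_j$, and the value at $p=n$ is zero. ∎

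Adding a column to $X$ preserves non-existence, so $P_{p+1}\le P_p$. Lemma 3.1 then gives, for indices in range,
$$\mathbb P(N>p)\le P_p\le2\,\mathbb P(N>p),\qquad1-P_p\ge\mathbb P(N\le p-1),\tag{15}$$
$$P_p-P_{p+2}=2q_{p+1}.\tag{16}$$

### B.2 Proof of Lemma 3.2

The minimizers of (8) are the zeros of the nondecreasing function $S(t)=\sum_iU_ir_i(t)$. Put
$$T=-\frac{\sum_{i\le k}U_iG_i}{\sum_{i\le k}U_i^2}.$$
The active set at $\hat t$ is $\{1,\dots,k\}$ if and only if the active set at $T$ is $\{1,\dots,k\}$. Given the first $k$ observations, the others are all inactive at $T$ with probability $a(T)^{n-k}$.

The variables $V_i=U_iW_i(T)$, $i\le k$, sum to zero. We have $U_iG_i=V_i-TU_i^2$ and $\sum_{i\le k}U_iG_i=-T\sum_{i\le k}U_i^2$. Hence, given $(U_i,K_i)_{i\le k}$, the density of $(T,V_2,\dots,V_k)$ at $(t,z_2,\dots,z_k)$ is
$$\Big(\sum_{i\le k}U_i^2\Big)\prod_{i\le k}|U_i|^{-1}\phi(z_i/U_i-tU_i),\qquad z_1=-(z_2+\dots+z_k).$$
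Multiply by the indicators that the $k$ observations are active, average over $(U_i,K_i)$, and integrate out $z_2,\dots,z_k$. Each of the $k$ terms contributes $(\nu_{t,t}*\mu_{t,t}^{*(k-1)})(0)$. Thus $\rho_k$ is the density of $T$ on the event that $1,\dots,k$ are active at $T$. Summing over the possible active sets proves (10).

Given the $U_i$, the variable $T$ is centered normal with variance $1/\sum_{i\le k}U_i^2$. We therefore also obtain
$$\int_{|t|>R}\rho_k(t)\,dt\le\mathbb E\,e^{-R^2\sum_{i\le k}U_i^2/2}=(1+R^2)^{-k/2}.\tag{17}$$

For real $x$, the function $z\mapsto e^{xz}\phi(z)1\{z>0\}$ is unimodal, with supremum $\phi(0)e^{x_+^2/2}\le\phi(0)(1+2M(x))$. Integration by parts gives
$$|M(x+\mathrm iy)|\le C(1+M(x))\min(1,1/|y|).$$
We have $\min(1,1/|y|)\le|y|^{-2/3}$ and $\mathbb E|U|^{-2/3}<\infty$. So, locally uniformly on $\mathcal O$,
$$|A(t,s+\mathrm i\xi)|+|B(t,s+\mathrm i\xi)|\le C(1+|\xi|)^{-2/3}.\tag{18}$$
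Thus $\nu_{t,s}$ and $\mu_{t,s}^{*(k-1)}$ are square integrable. Formula (11) follows from (13) and Parseval's identity. ∎

### B.3 Proof of Theorem 2.8

Lemma 3.1 gives $P_n=\mathbb P(\Omega_\vee)^n$ and $P_{n-1}=2q_n-P_n$. Iterating (16),
$$P_p=(-1)^{n-p}\,\mathbb P(\Omega_\vee)^n+2(q_{p+1}+q_{p+3}+\cdots).$$
Insert (10), and (11) with $s=0$. Then use $k\binom nk=n\binom{n-1}{k-1}$ and set $j=k-1$. ∎

## Appendix C. Proof of the exact exponent: Theorem 2.5

### C.1 Proof of Lemma 3.3

Let $t$ range over a compact subset of $\mathcal T$, and take $s=s(t)$ in (11). The function $\xi\mapsto A(t,s+\mathrm i\xi)/b(t)$ is the characteristic function of a centered law with a density. Near zero it equals $\exp(-A_{ss}\xi^2/(2b)+O(|\xi|^3))$. Away from zero, its modulus is bounded by a constant less than one, by joint continuity and (18). These estimates are uniform in $t$.

By (18), $|AB|$ is integrable in $\xi$, so the region away from zero contributes an exponentially small multiple of $b^k$. In the remaining region, rescale $\xi$ by $\sqrt k$. Dominated convergence gives (12).

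Now fix any $t\in\mathbb R$. For $(t,s)\in\mathcal O$, (11) and (18) give $\rho_k(t)\le C_{t,s}\,k\,A(t,s)^{k-2}$. By Lemma A.1(2), $\limsup\rho_k(t)^{1/k}\le b(t)$.

For the lower bound, replace the weight $1-g(u)$ in (9) by $(1-g(u))1\{|u|\le R\}$, with $R$ so large that it still charges both half-lines. This decreases $\rho_k$. The corresponding transform $A^R$ is finite everywhere, so the proofs of (11) and (12) apply to it. Hence
$$\liminf_k\rho_k(t)^{1/k}\ge b^R(t):=\min_sA^R(t,s).$$
The functions $A^R(t,\cdot)$ increase to $A(t,\cdot)$. The sets $\{s:A^R(t,s)\le\sup_{R'}b^{R'}(t)\}$ are nonempty, compact and nested, so they have a common point. This shows that $b^R(t)\uparrow b(t)$.

Thus $\rho_k^{1/k}\to b$ pointwise. Taking $s=0$ in (9) shows that $\rho_k$ is a nonincreasing function of $|t|$. Since $b$ is continuous, the convergence is locally uniform. ∎

Combine Lemma 3.3 with (10), (17) and Stirling's formula. If $k/n\to\kappa\in(0,1)$, then for every closed $F\subset\mathbb R$,
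$$\frac1n\log q_k\to-I(\kappa),\qquad\limsup\frac1n\log\Big[\binom nk\int_Fa^{n-k}\rho_k\,dt\Big]\le-\inf_{t\in F}J(\kappa,t).\tag{19}$$

### C.2 Proof of Lemma 3.4

Write $I=I(p/n)$. A non-coercive observation $j$ changes status only at $t_j=-G_j/U_j$, and these times are almost surely distinct.

Suppose that exactly one of $N(t_*)$ and $N(\hat t)$ exceeds $p$. Then, for some $j$, the time $t_j$ lies in the closed interval between $t_*$ and $\hat t$, and exactly $p$ of the other observations are active at $t_j$. Since $S$ is nondecreasing and $S(\hat t)=0$, we have $(t_*-t_j)S(t_j)\ge0$. By Lemma A.1(4),
$$e^{(s(t_j)-t_j)S(t_j)}\ge1 .$$

Because $r_j(t_j)=0$, the sum $S(t_j)$ involves only the other observations, and these are independent of $t_j$. Also, by Appendix A,
$$\mathbb E\big[e^{(s(t)-t)UW}1\{\text{active}\}\big]=A(t,s(t))=b(t).$$
Given $t_j=t$, Markov's inequality therefore bounds the probability that exactly $p$ others are active and the exponential is at least one by $\binom{n-1}pa(t)^{n-1-p}b(t)^p$.

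Let $\Lambda$ be the law of $t_j$ restricted to the event that observation $j$ is non-coercive. By a union bound over $j$, the probability in the lemma is at most
$$(n-p)\int\binom np a(t)^{n-p}b(t)^p\,\frac{\Lambda(dt)}{a(t)}.\tag{20}$$

*The integrand.* We have $\binom npx^p(1-x)^{n-p}\le1$ on $[0,1]$. Use this with $x=p/n$, and again with $x=1-\sqrt a$, noting that $b\le1-a\le2(1-\sqrt a)$. We obtain
$$\binom npa^{n-p}b^p\le f(-\log a),\qquad f(y)=\min\big\{e^{-nI},\ 2^pe^{-(n-p)y/2}\big\}.$$

*The measure.* Put $a_\pm(t)=2\,\mathbb E[g(U)\Phi(tU)1\{\pm U>0\}]$. Then $a=a_++a_-$, with $a_+$ nondecreasing and $a_-$ nonincreasing, and
$$\Lambda(dt)=2\,\mathbb E[g(U)|U|\phi(tU)]\,dt=da_++|da_-| .$$
We have $a\ge a_+$. Since $a_+(\infty)+a_-(-\infty)\le1$, we also have $1-a(t)\ge a_+(\infty)-a_+(t)$. These two inequalities give, respectively,
$$\int_{\{a\ge e^{-y}\}}\frac{da_+}a\le\int_0^1\frac{dx}{\max(x,e^{-y})}=1+y,\qquad\int_{\{a\ge e^{-y}\}}\frac{da_+}a\le e^y(1-e^{-y}).$$
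The smaller of the two bounds is at most $2y$. The same argument applies to $|da_-|$. So the measure $\Lambda/a$ gives mass at most $4y$ to $\{-\log a\le y\}$.

Since $f$ is nonincreasing, the layer-cake formula bounds (20) by
$$4(n-p)\int_0^\infty f(y)\,dy=8\,(1+p\log2+nI)\,e^{-nI}.\qquad∎$$

### C.3 Proof of Theorem 2.5

By Lemma A.1(1), $J(\kappa,\cdot)$ is continuous and coercive, so the minimum in (3) is attained. The function $I(\kappa)-\kappa\log\kappa-(1-\kappa)\log(1-\kappa)$ is a finite infimum of affine functions. Hence $I$ is locally Lipschitz.

By Lemma A.1(4), $J(\kappa,t)\ge\mathrm{KL}(\kappa\,\|\,1-a(t))$, strictly unless $t=t_*$. Moreover $J(\kappa,t_*)=\mathrm{KL}(\kappa\,\|\,\kappa_\infty)$. So $I\ge0$, and $I$ vanishes exactly at $\kappa_\infty$.

By (15), $\varepsilon_{n,p}\le\mathbb P(N\le p)$ if $p/n\le\kappa_\infty$, and $\varepsilon_{n,p}\le2\,\mathbb P(N>p)$ otherwise. The count $N(t_*)$ is $\mathrm{Bin}(n,\kappa_\infty)$. By the Chernoff bound, its corresponding tail is at most $e^{-nJ(p/n,t_*)}\le e^{-nI(p/n)}$. Lemma 3.4 now gives
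$$\varepsilon_{n,p}\le\big(18+16p\log2+16nI(p/n)\big)e^{-nI(p/n)}.$$
This implies (4), because $18+16\log2<30$.

Finally, (15) gives $P_p\ge q_{p+1}$ and $1-P_p\ge q_{p-1}$. Together with (19) and (4), this proves (5). ∎

Since $P_p$ is nonincreasing in $p$, (5) also shows that $I$ is nonincreasing on $(0,\kappa_\infty]$ and nondecreasing on $[\kappa_\infty,1)$.

## Appendix D. Proof of the sharp asymptotics: Theorem 2.6

**The regular set.** Let $\kappa\in\mathcal R$. As $\kappa'\to\kappa$, all minimizers of $J(\kappa',\cdot)$ converge to $t(\kappa)$, by continuity and locally uniform coercivity. Since $J_{tt}>0$ nearby, the set $\mathcal R$ is open, and $t(\cdot)$ and $I$ are smooth on it. By Lemma A.1(3), for $t\in\mathcal T$,
$$J_\kappa=\log\frac{\kappa a}{(1-\kappa)b},\qquad J_t=B\Big(\frac{\kappa t}b-\frac{(1-\kappa)s(t)}a\Big).\tag{21}$$
If $I'(\kappa)=0$, both expressions vanish at $t(\kappa)$. This forces $s(t)=t$, so $t=t_*$ and $\kappa=\kappa_\infty$. Hence $I'(\kappa)$ has the sign of $\kappa-\kappa_\infty$ on $\mathcal R$.

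**The threshold is regular.** At $\kappa_\infty$ the unique minimizer is $t_*$, and $t_*\in\mathcal T$ because $s(t_*)=t_*$. From $A_{st}=-tB_s$ and $A_{ss}=B+sB_s$, we get $1-s'(t_*)=B/A_{ss}$. Put $\omega=\kappa_\infty(1-\kappa_\infty)$ and $v^2=\omega+t_*^2A_{ss}(t_*,t_*)$. Differentiating (21) at $(\kappa_\infty,t_*)$ gives
$$J_{\kappa\kappa}=\frac1\omega,\qquad J_{\kappa t}=\frac{t_*B}\omega,\qquad J_{tt}=\frac{B^2v^2}{\omega A_{ss}}>0 .$$
Thus $\kappa_\infty\in\mathcal R$, and
$$I''(\kappa_\infty)=J_{\kappa\kappa}-\frac{J_{\kappa t}^2}{J_{tt}}=\frac1{v^2},\qquad h(\kappa_\infty)=\frac1v .$$
In particular, $c(\kappa)\to1$ as $\kappa\to\kappa_\infty$.

**Local asymptotics.** Let $k/n\to\kappa\in\mathcal R$. By (19), the integral (10) may be restricted to a small neighborhood of $t(\kappa)$, where (12) holds. Stirling's formula gives
$$\binom nka^{n-k}b^k=\frac{1+o(1)}{\sqrt{2\pi n\kappa(1-\kappa)}}\,e^{-nJ(k/n,t)} .$$
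Laplace's method at $t(k/n)$ then yields
$$q_k=(1+o(1))\,\frac{h(k/n)}{\sqrt{2\pi n}}\,e^{-nI(k/n)}.\tag{22}$$
The sequence was arbitrary, so (22) is uniform on compact subsets of $\mathcal R$.

**Summation.** It suffices to prove (6) along sequences with $p/n\to\kappa\in\mathcal R$ that stay on one side of $\kappa_\infty$. Suppose first that $p/n>\kappa_\infty$. Take $\eta>0$ with $[\kappa-2\eta,\kappa+2\eta]\subset\mathcal R$, and let $L=\lfloor\eta n/2\rfloor$. By (16),
$$P_p=2\sum_{j=0}^{L-1}q_{p+1+2j}+P_{p+2L}.\tag{23}$$
The last term is $o(P_p)$, by (5) and $I(\kappa+\eta)>I(\kappa)$.

If $\kappa>\kappa_\infty$, then (22) gives $q_{p+j}/q_p\to e^{-jI'(\kappa)}$, and these ratios are dominated by a geometric sequence for $j\le2L$. So $P_p\sim q_p/\sinh I'(\kappa)$. This is (6), because $\Phi(-\sqrt{2nI})\sim e^{-nI}/\sqrt{4\pi nI}$.

If $\kappa=\kappa_\infty$, then $h=(1+O(\eta))/v$ and $I'=O(\eta)$ over the range of summation. Hence
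$$P_p=(1+O(\eta)+o(1))\,\frac{\sqrt n}{v\sqrt{2\pi}}\int_{p/n}^{(p+2L)/n}e^{-nI(x)}\,dx .$$
Substitute $y=\sqrt{2nI(x)}$, for which $dy/dx=(1+O(\eta))\sqrt n/v$. The Gaussian tail beyond the upper limit is exponentially small, whereas $\Phi(-\sqrt{2nI(p/n)})=e^{-o(n)}$. Thus
$$P_p=(1+O(\eta)+o(1))\,\Phi\big(-\sqrt{2nI(p/n)}\big),$$
and we let $\eta\to0$.

For $p/n\le\kappa_\infty$, apply the same argument to
$$1-P_p=2\sum_{j=0}^{L-1}q_{p-1-2j}+(1-P_{p-2L}).\qquad∎$$

## Appendix E. Proof of the second transition: Theorem 2.7

### E.1 Non-degeneracy and uniqueness

Constant $g$ was treated in Section 4.

**Lemma E.1.** Let $g$ be nondecreasing and not constant. Then $J(\kappa,\cdot)$ has a unique minimizer $t(\kappa)$, and $t(\cdot)$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$. We have $I'(\kappa)=\log(s(t)/t)$ at $t=t(\kappa)$. Moreover, $\kappa\in\mathcal R$ if and only if $t(\kappa)\in\mathcal T$.

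*Proof.* We have
$$a'(t)=2\,\mathbb E[(g(U)-g(-U))U\phi(tU)1\{U>0\}]>0.$$
So $A_s(t,0)<0$ and $s(t)>0$. Since $b$ is even, we also have $J(\kappa,-t)>J(\kappa,t)$ for $t>0$.

We first show that
$$b'(t)=-\frac{t\,a'(t)}{s(t)}\qquad\text{for every }t>0,\tag{24}$$
even outside $\mathcal T$. Fix $t_0>0$, put $R=s(t_0)^2-t_0^2$, and let $\tilde s(t)=\sqrt{t^2+R}$ near $t_0$. Then
$$b(t)\le A(t,\tilde s(t))=2\,\mathbb E\big[(1-g(U))e^{RU^2/2}\Phi(\tilde s(t)U)\big],$$
with equality at $t_0$. The derivative of the integrand is $(1-g(U))U\phi(tU)\,t/\tilde s(t)$, which is dominated. So the right-hand side has derivative $-ta'(t)/\tilde s(t)$.

A convex function touched from above by a differentiable function is differentiable at the contact point, with the same derivative. Applying this to $\log b(\sqrt x)$ proves (24). A differentiable convex function is $C^1$, so (24) also shows that $s(\cdot)$ is continuous on $(0,\infty)$.

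Next put $\tau=\sqrt{1+t^2}$. The ratio $\sigma(t)=s(t)/\tau$ is the minimizer over $\sigma\ge0$ of
$$\tau A(t,\sigma\tau)=2\,\mathbb E[(1-g(U/\tau))M(\sigma U)].$$
Increasing $\tau$ to $\tau'$ adds $2\,\mathbb E[(g(U/\tau)-g(U/\tau'))M(\sigma U)]$ to this function. The weight $g(U/\tau)-g(U/\tau')$ is nonnegative for $U>0$ and nonpositive for $U<0$. So the added term is nondecreasing in $\sigma\ge0$, with values in $(-\infty,\infty]$. It follows that $\sigma(t)$ is nonincreasing on $(0,\infty)$.

Consequently
$$\lambda(t)=\log\frac{s(t)b(t)}{t\,a(t)}=\log\sigma(t)+\log\frac{\sqrt{1+t^2}}t+\log\frac{b(t)}{a(t)}$$
decreases continuously and strictly from $+\infty$ to $-\infty$ on $(0,\infty)$, and $\lambda'<0$ at points of $\mathcal T$. By (24),
$$J_t=\frac{\kappa\,t\,a'(t)}{s(t)b(t)}\Big(1-\frac{1-\kappa}\kappa e^{\lambda(t)}\Big).$$
The unique minimizer is therefore the solution of $e^{\lambda(t)}=\kappa/(1-\kappa)$. If it lies in $\mathcal T$, then $J_{tt}>0$ there. Finally, the envelope theorem gives $I'=J_\kappa=\log(s(t)/t)$. ∎

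### E.2 The regular set in the examples

If $\kappa\le\kappa_\infty$, then $t=t(\kappa)\ge t_*$, so $0<s(t)\le t$ and $t\in\mathcal T$. This proves part 1.

Let $s>0$. In Poisson regression, $A(t,s)$ is finite exactly when $s^2<1+t^2$. In probit regression it is finite exactly when $s^2<1+t^2+\gamma^2$, because $\int_0^\infty\Phi(-\gamma u)e^{\gamma^2u^2/2}du=\infty$. Both conditions are open, so $\mathcal T=\mathbb R$ and $\mathcal R=(0,1)$.

In binary logistic regression, $A(t,s)$ is finite exactly when $s\le\tau=\sqrt{1+t^2}$. Since $\phi(x)M'(x)=\phi(0)(x\Phi(x)+\phi(x))$, the left derivative at the endpoint is
$$A_s(t,\tau)=2\int_{\mathbb R}\frac{u\,\phi(\tau u)M'(\tau u)}{1+e^{\gamma u}}\,du=\frac{2\phi(0)}{\tau^2}\,\Gamma(\gamma/\tau).\tag{25}$$
Thus $t\in\mathcal T$ if and only if $\tau>\gamma/\gamma_c$. Otherwise $s(t)=\tau$. Lemma E.1 now gives the stated description of $\mathcal R$. We have $\kappa_c>\kappa_\infty$ because $\kappa_\infty\in\mathcal R$.

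### E.3 Proof of (7)

Let $t$ range over a compact subset of $(0,t(\kappa_c))$. All constants below are uniform over this set. Put $\tilde\mu=\mu_{t,\tau}/b(t)$ and $\tilde\nu=\nu_{t,\tau}/b(t)$. Then $\tilde\mu$ is a probability density, given by
$$\tilde\mu(x)=\frac{2\phi(0)}{b(t)}\int_{\{u:\,x/u>0\}}\frac{|u|^{-1}\phi(x/u-\tau u)}{1+e^{\gamma u}}\,du .$$
The same formula with $|u|$ in place of $|u|^{-1}$ gives $\tilde\nu$.

For $u>0$ the weight is at most $e^{-\gamma u}$. For $u<0$ the argument of $\phi$ equals $|x/u|+\tau|u|$. Hence $\tilde\nu$ is bounded and $\tilde\mu$ has a finite second moment. By (25), the mean of $\tilde\mu$ is $-m$, where
$$m=\frac{2\phi(0)\,|\Gamma(\gamma/\tau)|}{\tau^2b(t)}>0.$$
Let $\Sigma_j$ be a sum of $j$ independent copies of $V\sim\tilde\mu$. By (9),
$$\rho_k(t)=k\,b(t)^k\,\mathbb E\,\tilde\nu(-\Sigma_{k-1}).\tag{26}$$

**Tails.** Fix a small $\eta>0$, and put $\alpha=\gamma/\sqrt\tau$ and $\alpha_l=(1-l\eta)\alpha$. For large $x$,
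$$\tilde\nu(x)\ge C^{-1}e^{-\alpha\sqrt x},\qquad\tilde\mu(x)+\tilde\nu(x)\le Ce^{-\alpha_2\sqrt x}.\tag{27}$$
To see this, let $u_0=\sqrt{x/\tau}$. On $|u-u_0|\le1$ the argument of $\phi$ is bounded, which gives the lower bound. For the upper bound, use the factor $e^{-\gamma u}$ on $u\ge(1-\eta)u_0$. On $0<u<(1-\eta)u_0$, the argument of $\phi$ is at least $\eta x/u\ge\eta\sqrt{\tau x}$, so this region contributes $O(e^{-x/C})$.

**Lower bound in (26).** For large $j$, Chebyshev's inequality shows that $|\Sigma_j+jm|\le\eta jm$ with probability at least $\frac12$. By (27),
$$\mathbb E\,\tilde\nu(-\Sigma_j)\ge C^{-1}e^{-\alpha\sqrt{(1+\eta)jm}} .$$

**Upper bound in (26).** We use the classical truncation for stretched exponential tails (see Nagaev, 1969). Put $m_1=(1-\eta)m$ and, for $y>0$, $\theta=\alpha_3/\sqrt y$. On $\{V\le y\}$ we have $\theta V_+\le\alpha_3\sqrt{V_+}$. By Taylor's formula and (27), for all large $y$,
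$$\mathbb E\big[e^{\theta V}1\{V\le y\}\big]\le1-\theta m+\tfrac12\theta^2\,\mathbb E\big[V^2e^{\alpha_3\sqrt{V_+}}\big]\le e^{-\theta m_1}.$$
For such $y$ and every $j\ge1$, it follows that
$$\mathbb P(\Sigma_j+jm_1\ge y)\le j\,\mathbb P(V>y)+e^{-\theta y}\le Cj\,e^{-\alpha_3\sqrt y}.$$
Integrating gives $\mathbb E\exp\big(\alpha_4\sqrt{(\Sigma_j+jm_1)_+}\big)\le Cj$. We also have $\tilde\nu(x)\le Ce^{-\alpha_4\sqrt{x_+}}$ on $\mathbb R$, and
$$\sqrt{(-\Sigma_j)_+}\ge\sqrt{jm_1}-\sqrt{(\Sigma_j+jm_1)_+}.$$
Hence $\mathbb E\,\tilde\nu(-\Sigma_j)\le Cj\,e^{-\alpha_4\sqrt{jm_1}}$.

**Conclusion.** Since $\eta$ is arbitrary, the two bounds give
$$\log\rho_k(t)=k\log b(t)-\big(\gamma\sqrt{m/\tau}+o(1)\big)\sqrt k ,$$
locally uniformly in $t\in(0,t(\kappa_c))$. Insert this in (10). For an upper bound, (19) lets us restrict the integral to an arbitrarily small neighborhood of the minimizer. For a lower bound, restrict it to $|t-t(k/n)|\le1/n$, and use that $J$ is $C^1$ in $t>0$. Locally uniformly for $k/n\in(\kappa_c,1)$, we obtain
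$$\log q_k=-nI(k/n)-(\Theta(k/n)+o(1))\sqrt n .$$

The lower bound in (7) follows from $P_p\ge q_{p+1}$, since $I$ is locally Lipschitz. For the upper bound, use (23) with a small $\eta$. By Lemmas E.1 and A.1(4), $I'>0$ on $(\kappa_\infty,1)$. So the last term of (23) is $o(P_p)$, and each $q_k$ in the sum is at most
$$\exp\Big(-nI(p/n)-\big(\min_{|x-\kappa|\le2\eta}\Theta(x)+o(1)\big)\sqrt n\Big).$$
There are at most $n$ terms, and $\Theta$ is continuous. Letting $\eta\to0$ proves (7). ∎
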